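# The Sample Complexity of Out-of-Variable Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can sometimes use a cause that was never recorded together with the outcome. Guo, Wildberger and Schölkopf (2024) showed this for mechanisms that are affine in the missing cause, by reading the slope off the third moment of the source residuals. We ask how much data such *out-of-variable* generalization requires. We determine the minimax exponent for every Hölder smoothness $\beta$, all dimensions, and every sub-exponential law of the missing cause. Suppose that this cause is skewed, that $d_2$ covariates are shared, and that $d_1$ appear only in the source. Under noise of unknown constant variance, the rate is $n^{-\beta/(6\beta+d_2+(d_1-2\beta)_+)}$. This holds up to constants when $d_1<2\beta$, and up to a logarithmic factor otherwise. The first $2\beta$ source-only dimensions are thus free. The gain comes from the residual variance, which carries no information about the sign of the slope. If the noise variance may vary smoothly, the gain disappears and the exponent becomes $\beta/(6\beta+d_1+d_2)$.

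## 1 Introduction

Datasets about the same system rarely measure the same variables. A hospital may record lifestyle factors $X_1$, a blood test $X_2$ and an outcome $Y$, while a laboratory holds the blood test and a genetic score $X_3$, but no outcomes. Guo et al. (2024) call the task of predicting $Y$ from $(X_2,X_3)$ **out-of-variable (OOV) generalization**. Their method, MomentLearn, recovers the effect of $X_3$ from the skewness of the hospital's residuals and then averages over $X_1$. They prove identification, and report that $10^5$ source points are worth about $100$ jointly labelled ones in simulations. They give no convergence rate.

The laboratory has to decide whether to rely on the hospital's data or to collect outcomes itself. It therefore needs to know what a source sample is worth. It also needs to know whether it pays for the dimension of $X_1$, a variable its predictor never sees. We answer both questions, after reviewing the closest lines of work.

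**Data combination** studies regression on variables that are not observed with the outcome. Evans et al. (2018) treat parametric models, and D'Haultfœuille et al. (2022) characterize identified sets in partially linear ones. Gresele et al. (2022) study when marginal causal models can be merged. Our model is nonparametric and point identified, and our concern is its optimal rate.

**Unlinked regression** recovers a mechanism from separate samples of input and output. Carpentier and Schlüter (2016) allow shared contextual variables, but their theory assumes discrete contexts, known noise and a given direction of monotonicity. For general monotone functions the rates are logarithmic (Rigollet and Weed, 2019). Azadkia and Balabdaoui (2024) treat constant linear coefficients. Our slope is an unknown function of continuous covariates, and it may change sign.

**Higher residual moments** have long been used in stochastic frontier models, where the latent term has a known sign. Simar et al. (2017) smooth the cubed residuals there, much as MomentLearn does. Slow parametric rates such as $n^{-1/6}$ are familiar from models with singular information (Rotnitzky et al., 2000). We study how the moments should be combined when the slope is subsequently averaged over some of its arguments.

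**Nonsmooth functionals and nonlinear inverse problems** provide technical context. Our second lower bound uses the moment-matching method of Lepski et al. (1999); see also Cai and Low (2011). Ray and Schmidt-Hieber (2016) obtain rates for a function observed through one monotone link. Here the function is seen through several powers at once, and the most accurately observed power is not monotone.

Our contributions are:

- We prove two lower bounds, one for the sign of the slope and one for its magnitude (§3.2, Theorem 1).
- We construct an estimator that attains the resulting exponent without knowing the noise level or the covariate density (§3.3, Theorem 2).
- We determine how many labelled target points a source sample is worth (§4).

Table 1 shows the result for a skewed missing cause, such as the Gamma variables used by Guo et al.

| Data ($n$ points) | Minimax rate, up to logarithms |
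|---|---|
| Labelled target data $(X_2,X_3,Y)$ (Stone, 1982) | $n^{-\beta/(2\beta+d_2)}$ |
| Source data, constant noise variance | $n^{-\beta/(6\beta+d_2+(d_1-2\beta)_+)}$ |
| Source data, varying noise variance | $n^{-\beta/(6\beta+d_2+d_1)}$ |

*Table 1: Root mean squared error for estimating $\mathbb E[Y\mid X_2,X_3]$, where $d_i=\dim X_i$.*

## 2 Out-of-Variable Sample Complexity

Let $Y:=\phi(X_1,X_2,X_3)+\epsilon$ with independent causes. The source environment supplies $n$ independent copies of $(X_1,X_2,Y)$. The optimal target predictor is $f_t=\mathbb E[Y\mid X_2,X_3]$. We regard unlabelled target data as plentiful, so the law of $X_3$ is known.

**Definition 1 (OOV risk).** For a class $\mathcal M$ of models, let
$$
\mathcal R_n=\inf_{\hat f}\ \sup_{\mathcal M}\ \Big(\mathbb E\,\|\hat f-f_t\|^2_{L^2(P_{X_2,X_3})}\Big)^{1/2},
$$
where the infimum is over estimators based on the source sample.

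Write $Z$ for $X_3$ standardized to mean zero and variance one.

**Observation (Asymmetry is necessary).** If $Z$ is symmetric, the mechanisms $\phi=Z$ and $\phi=-Z$ generate the same source data. Any class containing both has $\mathcal R_n\ge1$.

## 3 Residual Generalization at the Optimal Rate

### 3.1 Problem Formulation

Fix $\beta>0$, $L\ge1$, $d_1\ge0$ and $d_2\ge1$, and put $d=d_1+d_2$. Each $X_i$, $i=1,2$, has an unknown density on $[0,1]^{d_i}$ with values in $[1/L,L]$. With $X=(X_1,X_2)$, consider
$$
Y:=a(X)+b(X)Z+\sigma(X)G,\qquad G\sim\mathcal N(0,1),\tag{1}
$$
where $X_1,X_2,Z,G$ are independent. This affine form contains the mechanisms identified in Corollary 4 of Guo et al., as well as their polynomial example. The target is
$$
f_t(x_2,z)=\mathbb E\,a(X_1,x_2)+z\,\mathbb E\,b(X_1,x_2).
$$

Let $\mathcal H(\beta)$ be the Hölder ball of radius $L$. Its members have all derivatives of orders $0,\dots,\ell=\lceil\beta\rceil-1$ bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. We assume $a,b\in\mathcal H(\beta)$ and study two classes:

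- **Constant noise:** $\sigma^2\in[0,L]$ is an unknown constant. This is the setting of Guo et al.
- **Varying noise:** $\sigma^2\in\mathcal H(2\beta)$ is an unknown nonnegative function.

We assume that $Z$ is not symmetric and that $\mathbb Ee^{c|Z|}<\infty$ for some $c>0$. Define Hermite polynomials by $e^{ty-ut^2/2}=\sum_jH_j(y;u)t^j/j!$, and set $\kappa_j=\mathbb EH_j(Z;1)$. Then $\kappa_1=\kappa_2=0$. Two integers govern the problem.

- The **sign order** $k$ is the least odd $j$ with $\kappa_j\ne0$, or equivalently with $\mathbb EZ^j\ne0$. It is finite because the moments of $Z$ determine its law.
- The **magnitude order** $q$ is $2$ under constant noise. Under varying noise it is the least $j\ge3$ with $\kappa_j\neq0$.

Thus $2\le q\le k$, and $k=3$ for skewed $Z$. Put
$$
r_{\rm sgn}=n^{-\beta/(2k\beta+d_2)},\qquad r_{\rm mag}=\Big(\frac{\log n}{n}\Big)^{\beta/(2q\beta+d)}.
$$
Throughout, $n$ is sufficiently large. The constants in $\lesssim$ and $\asymp$ depend only on $\beta,d,L$ and the law of $Z$.

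### 3.2 Limits of Residual Generalization

**Theorem 1.** *In both noise classes,*
$$
\mathcal R_n\gtrsim r_{\rm sgn}+r_{\rm mag}/\log n .
$$
*This holds even if $a=0$, the covariate densities are known and, under constant noise, $\sigma=1$ is known.*

The first term is the cost of learning the sign of $b$ as a function of $x_2$. The second arises because the source likelihood has no term linear in $b$. Two random slopes can therefore have different averages and generate almost the same data. Appendix A.1 gives the proof.

MomentLearn rests on the identity $\mathbb E[(Y-a(X))^3\mid X]=\kappa_3b(X)^3$, which also holds under varying noise. By Theorem 1, any guarantee that covers that class is limited to the last row of Table 1. To do better, an estimator must use the constancy of the noise variance.

### 3.3 Estimation in OOV Generalization

#### 3.3.1 Motivating Example

We first explain the idea informally. Let $k=3$ and $a=0$, and let $\sigma$ be known. Suppose that $b$ is constant on each of many cells, with size of order $\tau$, and that each cell contains $N$ points. We want the average of $b$ over $M$ cells to accuracy of order $\tau$.

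**Third moment alone.** A cell reveals $b^3$ with noise $N^{-1/2}$. Its cube root is informative only when $N\gtrsim\tau^{-6}$. Below this threshold the cube root is biased, and averaging does not remove the bias.

**Both moments.** The variance reveals $|b|$ once $N\gtrsim\tau^{-4}$. The formula $b=b^3/|b|^2$ is then *linear* in the estimated third moment. Its noise in one cell is $(N\tau^4)^{-1/2}$, which may be far larger than $b$. But this noise is centred, so it averages down to $\tau$ once $MN\gtrsim\tau^{-6}$.

**Discussion.** Cells of side $h=\tau^{1/\beta}$ give $N=nh^d$ and $M=h^{-d_1}$. The two requirements then yield the two exponents in Theorem 1. A proof must also handle slopes that cross zero inside a cell, and an unknown $\sigma^2$ that is confounded with $b^2$. For the latter we take the largest noise level compatible with the data. If both signs of $b$ occupy appreciable volume, a layer around $\{b=0\}$ reveals $\sigma^2$. If one sign dominates, the odd moments do not cancel when pooled, and they calibrate $|b|$ instead.

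#### 3.3.2 Out-of-Variable Learning

Set $\tau=r_{\rm sgn}+r_{\rm mag}$, and partition $[0,1]^d$ into cubes $I$ of side $h=1/\lceil\tau^{-1/\beta}\rceil$. Let $\Pi_j$ denote the polynomials of degree at most $j$, and $\|\cdot\|_I$ the supremum norm on $I$. Volumes $|T|$, integrals and $\|\cdot\|_2$ refer to Lebesgue measure.

Split the sample into six folds of size $\lfloor n/6\rfloor$. On a fold, $\hat{\mathbb E}$ denotes the median of $\lceil16\log n\rceil$ block means. Let $\mathbf g$ be a basis of $\Pi_D$, $D=q\lceil2\beta\rceil$, that is orthonormal for the uniform law on $I$. The *local fit* of a variable $U$ is the function given on each $I$ by
$$
\mathbf g^\top\big(\hat{\mathbb E}[1_I\mathbf g\mathbf g^\top]\big)^{-1}\hat{\mathbb E}[1_I\mathbf gU],
$$
with $\hat{\mathbb E}$ applied entrywise. Undefined quantities are set to zero.

**Algorithm 1.**

**Step 1: Residuals.** Let $\hat a$ be the local fit of $Y$ on fold 1, and put $R=Y-\hat a(X)$. Let $\hat v$ be the local fit of $R^2$ on fold 2. Put $W_j=H_j(R;\hat v(X))/\kappa_j$ when $\kappa_j\ne0$.

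**Step 2: Magnitude (fold 3).** Under varying noise, let $\hat u$ be the local fit of $W_q$. On each cell let $Q\in\Pi_\ell$ minimize $\|Q^q-\hat u\|_I$.

Under constant noise, consider the candidates $s\in\{0,\tau^2,2\tau^2,\dots\}\cap[0,L]$. On each cell let $Q_s\in\Pi_\ell$ minimize $\|s+Q_s^2-\hat v\|_I$, and put $A_s=\|Q_s\|_I+\tau$. For candidates $s'<s$ define
$$
\delta=s-s',\quad S=A_s+\sqrt\delta,\quad T=\{Q_{s'}^2\le\delta/4\},\quad w=\delta S^{k-2}A_s^{2-2k}\,1\{\delta\ge K\tau S\}.
$$
Call $s$ *admissible* if (T0) holds, and (T1) and (T2) hold for every $s'<s$:

- **(T0)** $|s+Q_s^2-\hat v|\le K_0\tau A_s$ everywhere.
- **(T1)** $\hat{\mathbb E}[1_T(R^2-s)]\ge-K_0\tau^k|T|^{1/2}$.
- **(T2)** $|\hat{\mathbb E}[wW_k]|\le\hat{\mathbb E}[w|Q_s|^k]+K_0\tau\int wA_s^{k-1}+K_0\tau^k\|w\|_2$.

Here $K_0$, and then $K$, are sufficiently large constants. Set $Q=Q_{\hat s}$ for the largest admissible $\hat s$.

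**Step 3: Sign.** On cells with $\|Q\|_I\ge\tau$, compute $\hat\nu_I=\hat{\mathbb E}[1_IQ^{2k}]$ on fold 4. Let $\hat\theta_I$ be the ordinary mean of $1_IQ^kW_k/\hat\nu_I$ on fold 5. On the other cells put $\hat\theta_I=0$. Set $\hat b=\hat\theta_IQ$ on $I$.

**Step 4: Averaging.** Average $\hat a(\cdot,x_2)$ and $\hat b(\cdot,x_2)$ over the values of $X_1$ in fold 6. Clip both averages to $[-L,L]$, and use them as the intercept and slope of $\hat f(x_2,\cdot)$.

**Theorem 2.** *In both noise classes, Algorithm 1 has root mean squared error $\lesssim r_{\rm sgn}+r_{\rm mag}$, uniformly over the class.*

Appendix A.2 gives the proof. Comparing the two exponents yields the following.

**Corollary 3.** *If $d_1<2(k-q)\beta$, then $\mathcal R_n\asymp n^{-\beta/(2k\beta+d_2)}$. Otherwise $r_{\rm mag}/\log n\lesssim\mathcal R_n\lesssim r_{\rm mag}$.*

Although $\hat\theta_I$ estimates a sign, we do not round it to $\pm1$. Under constant noise with $d_1\ge1$ we have $nh^d\tau^{2k}\to0$, so by (3) below the sign of a bump of height $\tau$ on one cell cannot be learned. The mechanism $\phi$ itself has rate $n^{-\beta/(2k\beta+d)}$, as Corollary 3 shows when all of $X$ is treated as shared. The target predictor can therefore be learned polynomially faster than the mechanism that defines it.

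## 4 Sample Efficiency

Suppose we also have $m\ge1$ independent labelled target points $(X_2,Z,Y)$, and let $\mathcal R_{n,m}$ be the minimax risk using both samples.

**Corollary 4.** *If $d_1<2(k-q)\beta$, then*
$$
\mathcal R_{n,m}\asymp\min\big\{n^{-\beta/(2k\beta+d_2)},\ m^{-\beta/(2\beta+d_2)}\big\}.
$$

In this regime, $n$ source points are worth of order $n^{(2\beta+d_2)/(2k\beta+d_2)}$ labelled ones. For a skewed cause, this exponent tends to $1/3$ as the smoothness grows. With scalar covariates, constant noise and $\beta=2$, we get $n^{5/13}$, or about $84$ at $n=10^5$. This is close to the crossover reported by Guo et al. The comparison is only illustrative, since it ignores constants and concerns the worst case.

## 5 Conclusion

The cost of OOV generalization in the affine model is set by the first moment that reveals the magnitude of the slope and the first that reveals its sign. The magnitude must be learned locally in all source covariates. Evidence about the sign can be pooled over the covariates that the target does not use.

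Our bounds differ by a factor of at most $\log n$ when $d_1\ge2(k-q)\beta$, and we do not close this gap. The estimator uses $\beta$, $L$ and the noise class, and we have not evaluated it empirically. Adaptation to these choices, and rates for several missing causes, are not addressed here.

## A Proofs

### A.1 Theorem 1

Fix any admissible covariate densities and take $a=0$.

#### A.1.1 Likelihood ratios

Let $z_n=\log^2n$ and $\tilde Z=Z1\{|Z|\le z_n\}$. Replacing $Z$ by $\tilde Z$ changes the law of the source sample by at most $nP(|Z|>z_n)=o(1)$ in total variation, uniformly over the models. We make this replacement when comparing source laws.

Let $\gamma=\mathcal N(0,1)$. For small real $t$, both $t\tilde Z+G$ and $t\tilde Z+\sqrt{1-t^2}\,G$ have $\gamma$-densities of the form
$$
\lambda_t(y)=\sum_{j\ge0}c_jt^jH_j(y;1)/j!.
$$
In the first case $c_j=\mathbb E\tilde Z^j$. In the second, Mehler's formula gives $c_j=\mathbb EH_j(\tilde Z;1)$. We use the first family with the constant-noise value of $q$, and the second with the varying-noise value.

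Since $|H_j(z;1)|=|\mathbb E(z+iG)^j|\le(|z|+\sqrt j)^j$, both families satisfy $c_j^2/j!\le(4z_n)^{2j}$. For fixed $j$, truncation changes $c_j$ by $O(n^{-10})$. In particular $c_j=O(n^{-10})$ for $1\le j<q$ and for odd $j<k$.

Fix $\alpha>0$. For complex $|t|\le n^{-\alpha}$, the series defines a holomorphic map into $L^2(\gamma)$. Orthogonality gives
$$
\|\lambda_t\|^2_{L^2(\gamma)}=\sum_j|t|^{2j}c_j^2/j!\le1+C|t|^{2q}+n^{-10},\tag{2}
$$
because the terms with $j>q$ sum to $O((z_n|t|)^{2q+2})=O(|t|^{2q})$.

For the first family and real $t$, we have $\lambda_t+\lambda_{-t}=2\mathbb E[\cosh(t\tilde Zy)e^{-t^2\tilde Z^2/2}]\ge1$. The squared Hellinger distance therefore satisfies
$$
\int(\sqrt{\lambda_t}-\sqrt{\lambda_{-t}})^2d\gamma\le\|\lambda_t-\lambda_{-t}\|^2_{L^2(\gamma)}=4\sum_{j\text{ odd}}t^{2j}c_j^2/j!\lesssim t^{2k}+n^{-10}.\tag{3}
$$

Below, $\psi$ is a fixed nonzero smooth function with values in $[0,1]$ and compact support in the open unit cube. Its copy on a cell $I$ of side $h$ is $\psi_I$. We use the slopes
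$$
b=\Delta\sum_I\theta_I\psi_I,\qquad |\theta_I|\le1,\qquad\Delta=c_*h^\beta.
$$
For a small constant $c_*$, they satisfy $b\in\mathcal H(\beta)$, $|b|<1$ and $1-b^2\in\mathcal H(2\beta)$.

#### A.1.2 The sign term

Take $\sigma=1$, which belongs to both classes. Partition only $[0,1]^{d_2}$, so that $b$ depends only on $x_2$. Let $1/h=\lceil n^{1/(2k\beta+d_2)}\rceil$ and $\theta_I\in\{\pm1\}$.

By (3), flipping one sign changes the sample law by squared Hellinger distance $\lesssim nh^{d_2}\Delta^{2k}+n^{-9}$. For small $c_*$ the total variation distance is thus at most $1/2$, including the truncation error. The flip changes $f_t$ only over $I$, and by squared norm $\asymp h^{d_2}\Delta^2$. Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to the $h^{-d_2}$ signs, gives $\mathcal R_n^2\gtrsim\Delta^2\asymp r_{\rm sgn}^2$.

#### A.1.3 The magnitude term

Now partition $[0,1]^d$ with $1/h=\lceil(n/\log n)^{1/(2q\beta+d)}\rceil$, so that $\Delta\asymp r_{\rm mag}$. Take $\sigma^2=1$ under constant noise and $\sigma^2=1-b^2$ under varying noise.

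*The priors.* Bernstein's inequality states that $|P'(0)|\le J\sup_{[-1,1]}|P|$ for polynomials of degree at most $J$. Hence the function $\theta$ is at distance at least $1/J$ from $\operatorname{span}\{1,\theta^2,\theta^3,\dots,\theta^J\}$ in $C[-1,1]$. By Hahn–Banach, some signed measure of total variation norm one annihilates this span and integrates $\theta$ to at least $1/J$. Twice its positive and negative parts are probability measures $\pi_1,\pi_0$. Their moments of orders $2,\dots,J$ agree, and their means differ by at least $2/J$. Under hypothesis $i$, draw the $\theta_I$ independently from $\pi_i$.

*Indistinguishability.* Since $nh^d$ grows polynomially, with probability $1-o(1)$ every cell contains $O(nh^d)$ design points. Condition on such a design. The responses in $I$ have density
$$
F(\theta)=\prod_{i:\,x_i\in I}\lambda_{\theta\Delta\psi_I(x_i)}(y_i)=\sum_jF_j\theta^j
$$
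with respect to a product of copies of $\gamma$. Let $\|\cdot\|$ be the corresponding $L^2$ norm. By (2) and $nh^d\Delta^{2q}\lesssim\log n$, we have $\|F(\theta)\|\le n^{C_1}$ on the circle $|\theta|=e$, for a constant $C_1$. Cauchy's estimate gives $\|F_j\|\le n^{C_1}e^{-j}$. Also $\|F_1\|\le n\Delta|c_1|\lesssim n^{-9}$.

Choose $J=\lceil(C_1+3)\log n\rceil$. The two mixture densities on $I$ then differ in $L^1$ by at most
$$
2\|F_1\|+2\sum_{j>J}\|F_j\|\lesssim n^{-3}.
$$
Given the design, the cells are independent, and there are at most $n$ of them. The two laws of the whole sample are therefore at total variation distance $o(1)$.

*Separation.* Consider $\Psi=\mathbb E_Xb(X)=\mathbb E_{X_2,Z}[Zf_t]$. Its prior means differ by at least $c\Delta/J$. Its prior variances are $O(\Delta^2h^d)=o(\Delta^2/J^2)$.

Any $\hat f$ yields $\hat\Psi=\mathbb E_{X_2,Z}[Z\hat f]$, with $|\hat\Psi-\Psi|\le\|\hat f-f_t\|_{L^2(P_{X_2,Z})}$. Comparing $\hat\Psi$ with the midpoint of the prior means is a test, whose two error probabilities sum to at least $1-o(1)$. By Chebyshev's inequality, under one of the priors we have $|\hat\Psi-\Psi|\ge c\Delta/(4J)$ with probability at least $1/2-o(1)$. Hence $\mathcal R_n\gtrsim r_{\rm mag}/\log n$. ∎

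### A.2 Theorem 2

#### A.2.1 Preliminaries

We return to the $\tau$ and $h$ of §3.3.2. They satisfy $h^\beta\asymp\tau$ and
$$
nh^{d_2}\tau^{2k}\gtrsim1,\qquad nh^d\tau^{2q}\gtrsim\log n,\qquad n\tau^{2k}\gtrsim\log n.\tag{4}
$$
The third bound follows from the first because $d_2\ge1$.

Expectations at each step are conditional on the earlier folds. By Chebyshev's and Hoeffding's inequalities, each median of means satisfies
$$
|\hat{\mathbb E}U-\mathbb EU|\lesssim\big(\mathbb EU^2\cdot\log n/n\big)^{1/2}\tag{5}
$$
with probability at least $1-n^{-2}$. The algorithm computes $O(h^{-d}+\tau^{-4})=O(n)$ of them. Because its output is clipped, failures contribute $O(1/n)=O(\tau^2)$ to the squared risk. We assume from now on that (5) holds throughout folds 1–4.

All $L^r$ norms on $\Pi_j$, $1\le r\le\infty$, are equivalent under the uniform law on a cell, with constants independent of the cell. We use this repeatedly.

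Define a cellwise constant function by $B=\|b\|_I+\tau$. The Taylor polynomial $P\in\Pi_\ell$ of $b$ on $I$ satisfies, for each fixed $j\ge1$,
$$
\|P^j-b^j\|_I\lesssim\tau B^{j-1}.\tag{6}
$$
For a function $Q$ that lies in $\Pi_\ell$ on each cell, define the cellwise constant functions
$$
A=\|Q\|_I+\tau,\qquad\rho=\min_{\omega=\pm1}\|b-\omega Q\|_I,\qquad\eta=(\rho+\tau)(B/A)^{k-1}.
$$
Since $|A-B|\le\rho$, the bound $\rho\lesssim\tau$ implies $A\asymp B$ and $\eta\lesssim\tau$.

**Lemma 5 (Local fits).** *Suppose $\mathbb E[U^2\mid X]\lesssim1$, and let $u=\mathbb E[U\mid X=\cdot\,]$. The local fit $\hat u$ satisfies $\|\hat u-u\|_I\lesssim\inf_{P'\in\Pi_D}\|u-P'\|_I+\tau^q$.*

*Proof.* The matrix $h^{-d}\mathbb E[1_I\mathbf g\mathbf g^\top]$ has eigenvalues in $[L^{-2},L^2]$. Both $\mathbf g$ and $h^{-d}\mathbb E[1_I\mathbf gU]$ are bounded. By (4) and (5), the entries of this matrix and vector are estimated to within $O(\tau^q)$. So $\hat u$ is uniformly within $O(\tau^q)$ of the $L^2(P_X)$ projection of $u$ onto $\Pi_D$ on $I$. This projection fixes $\Pi_D$ and is bounded in supremum norm. ∎

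**Lemma 6 (Polynomial roots).** *For fixed $j\ge2$ and any $Q\in\Pi_\ell$, we have $\rho\lesssim\tau+\|Q^j-b^j\|_I/B^{j-1}$ on $I$.*

*Proof.* Put $N=\|P\|_I+\|Q\|_I$. If $N\le\tau$, then $\rho\lesssim\tau$. Otherwise $N\gtrsim B$.

For $j$ complex polynomials of degree at most $\ell$, the norm of the product is at least a constant times the product of the norms. This follows by rescaling to the unit cube and using compactness, since a product of nonzero polynomials is nonzero. Apply it to
$$
Q^j-P^j=\prod_{\zeta^j=1}(Q-\zeta P).
$$
Each nonreal $\zeta$ gives a factor of norm $\gtrsim N$, because $P$ and $Q$ are real. If $j$ is even, one of $Q\pm P$ also has norm at least $N/2$. Thus $\|Q^j-P^j\|_I\gtrsim N^{j-1}\min_\pm\|Q\pm P\|_I$, and (6) completes the proof. ∎

#### A.2.2 Residual moments

Let $e=a-\hat a$. Lemma 5 gives $|e|\lesssim\tau$. We have $\mathbb E[R^2\mid X]=\sigma^2+b^2+e^2$, and on each cell $\sigma^2$ is within $O(\tau^2)$ of $\Pi_D$. So (6) and Lemma 5 give
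$$
|\hat v-\sigma^2-b^2|\lesssim\tau B.\tag{7}
$$

The generating function shows that $\mathbb EH_j(y+\sigma G;v)=H_j(y;v-\sigma^2)$. Therefore
$$
\mathbb E[H_j(R;\hat v)\mid X]=\Gamma_j(e,b,\hat v-\sigma^2),\qquad\Gamma_j(e,b,u):=\mathbb EH_j(e+bZ;u).
$$
The polynomial $\Gamma_j$ is homogeneous of degree $j$ when $u$ is given weight two, and $\Gamma_j(0,b,b^2)=\kappa_jb^j$. Where $|e|,|b|,|u|^{1/2}\lesssim B$, its derivatives in $e$ and $u$ are $O(B^{j-1})$ and $O(B^{j-2})$ respectively. By (7), each $W_j$ used in the algorithm satisfies
$$
|\mathbb E[W_j\mid X]-b^j|\lesssim\tau B^{j-1},\qquad\mathbb E[W_j^2\mid X]\lesssim1.\tag{8}
$$

#### A.2.3 The magnitude

**Lemma 7.** *The output $Q$ of Step 2 satisfies $A\lesssim B$ and $\int\eta^2\lesssim\tau^2$.*

*Proof under varying noise.* By (6), (8) and Lemma 5, $\|\hat u-b^q\|_I\lesssim\tau B^{q-1}$. Comparing the minimizer $Q$ with $P$ gives the same bound for $\|Q^q-b^q\|_I$. Lemma 6 yields $\rho\lesssim\tau$, which suffices.

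*Proof under constant noise.* Implied constants below do not depend on $K$ unless we say so. Those in part (i) do not depend on $K_0$ either.

**(i) The true level is admissible.** Let $s_*$ be the largest candidate not exceeding $\sigma^2$. Comparison with $P$, using (6) and (7), gives $\|s_*+Q_{s_*}^2-\hat v\|_I\lesssim\tau B$. Hence $\|Q_{s_*}^2-b^2\|_I\lesssim\tau B$. By Lemma 6, $Q_{s_*}$ has $\rho\lesssim\tau$, so
$$
\big||Q_{s_*}|-|b|\big|\lesssim\tau,\qquad A_{s_*}\asymp B.\tag{9}
$$
This gives (T0) for large $K_0$.

Next, $\mathbb E[R^2-s_*\mid X]\ge0$. By (8) and (9), $|\mathbb E[W_k\mid X]|\le|Q_{s_*}|^k+C\tau A_{s_*}^{k-1}$. By (4) and (5), the sampling errors in (T1) and (T2) are $O(\tau^k|T|^{1/2})$ and $O(\tau^k\|w\|_2)$. So both tests pass for large $K_0$, which we now fix.

It follows that $\delta:=\hat s-s_*\ge0$. If $\delta=0$, we are done. Otherwise let $S,T,w$ refer to the pair $(s',s)=(s_*,\hat s)$.

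**(ii) Comparison on each cell.** By (T0) and (7), $|b^2-Q^2-\delta|\lesssim\tau(A+B)$. Taking supremum norms on a cell gives
$$
B^2\lesssim S^2+\tau(S+B),\qquad S^2\lesssim B^2+\tau(S+B).
$$
Since $\tau\le\min(B,S)$, we obtain the first two of the following relations, and Lemma 6 gives the third:
$$
B\asymp S\ge A,\qquad|b^2-Q^2-\delta|\lesssim\tau S,\qquad\rho\lesssim\tau+\delta/S.\tag{10}
$$

Let $\mathcal B=\{\delta\ge K\tau S\}$, a union of cells. Outside $\mathcal B$ we have $\rho\lesssim K\tau$, so $\eta\le C_K\tau$ for a constant depending on $K$. On $\mathcal B$ we have $\eta\lesssim\delta S^{k-2}A^{1-k}$. It therefore suffices to prove $\mathcal E\lesssim\tau$, where
$$
\mathcal E^2:=\int_{\mathcal B}\delta^2S^{2k-4}A^{2-2k}=\int w\,\delta S^{k-2}.
$$
We may assume that $\mathcal B$ is nonempty. Then $\sqrt\delta\ge K\tau$.

**(iii) One sign is rare.** Let $M$ be whichever of $\{b>0\}$ and $\{b<0\}$ has smaller volume. We claim that
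$$
|M|\,\delta^k\lesssim\tau^{2k}.\tag{11}
$$

Suppose first that $\beta\le1$. If $|M|>0$, then $b$ has a zero, and $B\lesssim\tau$ on a cell containing it. For large $K$ this contradicts $B\gtrsim S\ge K\tau$. So $|M|=0$.

Now suppose that $\beta>1$, so that $b$ is Lipschitz. Put $t=\sqrt\delta/4$. For large $K$, (9) gives
$$
\{|b|\le t\}\subseteq T\subseteq\{b^2\le\delta/3\}.
$$
On $T$ we thus have $\mathbb E[R^2-\hat s\mid X]\le-2\delta/3+C\tau^2\le-\delta/2$. Test (T1) and (5) imply $\delta|T|\lesssim\tau^k|T|^{1/2}$, that is, $\delta^2|T|\lesssim\tau^{2k}$.

We also have $|T|\gtrsim t|M|$. This is clear if $|T|\ge|M|/2$, since $t\lesssim1$. Otherwise $\{b>t\}$ and $\{b<-t\}$ each have volume at least $|M|/2$. Let $\tilde b$ be $b$ clipped to $[-t,t]$. The $L^1$ Poincaré inequality on the cube gives
$$
t|M|\le\int\Big|\tilde b-\int\tilde b\Big|\lesssim\int|\nabla\tilde b|\lesssim|T|.
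$$
Hence $|M|\delta^{5/2}\lesssim\tau^{2k}$. This implies (11), because $k\ge3$ and $\delta\le L$.

**(iv) The odd moment calibrates the magnitude.** For large $K$, (10) gives $b^2\ge Q^2+\delta/2$ on $\mathcal B$. There,
$$
|b|^k-|Q|^k\ge|b|^{k-2}(b^2-Q^2)\gtrsim\delta(|Q|+\sqrt\delta)^{k-2}.
$$
By norm equivalence and $\sqrt\delta\ge\tau$, the average of the right side over a cell is $\gtrsim\delta S^{k-2}$. Therefore
$$
\mathbb E[w|b|^k]-\mathbb E[w|Q|^k]\ge c\,\mathcal E^2.\tag{12}
$$

Since $S/A\le2\sqrt\delta/\tau$, we have $w|b|^k\lesssim\delta(S/A)^{2k-2}\lesssim\delta^k\tau^{2-2k}$. As $k$ is odd, (11) gives
$$
\mathbb E[w|b|^k]\le|\mathbb E[wb^k]|+2\mathbb E[1_Mw|b|^k]\le|\mathbb E[wb^k]|+C\tau^2.\tag{13}
$$
By (T2), (5) and (8),
$$
|\mathbb E[wb^k]|\le\mathbb E[w|Q|^k]+C\tau\int wS^{k-1}+C\tau^k\|w\|_2.\tag{14}
$$

The definition of $\mathcal B$ gives $\tau\int wS^{k-1}\le\mathcal E^2/K$. The bound $A\ge\tau$ gives $\tau^k\|w\|_2\le\tau\mathcal E$. Combining (12)–(14),
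$$
c\,\mathcal E^2\le C\mathcal E^2/K+C\tau\mathcal E+C\tau^2.
$$
For $K$ large enough, this gives $\mathcal E\lesssim\tau$. ∎

#### A.2.4 Sign and averaging

Condition on folds 1–4. By Lemma 7, $A\lesssim1$ and $\eta\gtrsim\rho+\tau$.

*Bias.* If $\|Q\|_I<\tau$, then $\hat b=0$ and $|b|\le\rho+\tau\lesssim\eta$ on $I$.

Otherwise $\nu_I:=\mathbb E[1_IQ^{2k}]\asymp h^dA^{2k}$, and (4) and (5) give $\hat\nu_I/\nu_I=1+O(\tau)$. Let $\omega$ attain the minimum in $\rho$. Since $k$ is odd, (8) gives
$$
|\mathbb E[W_k\mid X]-\omega Q^k|\lesssim(\rho+\tau)B^{k-1}=\eta A^{k-1}\quad\text{on }I.
$$
Multiplying by $Q^k$ and integrating yields $\mathbb E\hat\theta_I=\omega+O(\tau+\eta/A)$. In both cases, then, $|\mathbb E\hat b-b|\lesssim\eta$. By Jensen's inequality and Lemma 7, the integrated squared bias of $\int\hat b(x_1,\cdot)\,dP_{X_1}(x_1)$ is $O(\tau^2)$.

*Variance.* Each observation contributes to only one cell. So for any numbers $\xi_I$,
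$$
\operatorname{Var}\Big(\sum_I\xi_I\hat\theta_I\Big)\lesssim\sum_I\frac{\xi_I^2}{nh^dA_I^{2k}},\tag{15}
$$
where $A_I$ is the value of $A$ on $I$. For fixed $x_2$, the integral $\int\hat b(x_1,x_2)\,dP_{X_1}(x_1)$ is such a sum over $h^{-d_1}$ cells, with $|\xi_I|\lesssim h^{d_1}A_I$. By (4), its variance is
$$
\lesssim\frac{\tau^{2-2k}}{nh^{d_2}}\lesssim\tau^2.
$$

*Empirical averaging.* Applied to a single cell, (15) gives $\operatorname{Var}\hat b(x)\lesssim\tau^{2-2k}$. Replacing $P_{X_1}$ by the independent fold 6 therefore adds mean squared error
$$
\lesssim\frac1n\,\mathbb E\!\int\hat b^2\lesssim\frac{1+\tau^{2-2k}}{n}\lesssim\tau^2.
$$
Since $|\hat a-a|\lesssim\tau$, the intercept has mean squared error $O(\tau^2+1/n)$. Clipping increases neither error. Finally, $Z$ is standardized and independent of $X_2$, so the squared risk of $\hat f$ is the sum of the squared risks of its intercept and slope. It is $O(\tau^2)$. ∎

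### A.3 Corollary 4

The intercept and slope of $f_t$ are the regression functions of $Y$ and $YZ$ on $X_2$. Both are $\beta$-Hölder, the conditional variances are bounded, and the design density is bounded above and below. The labelled sample alone therefore estimates them at the classical rate $m^{-\beta/(2\beta+d_2)}$ (Stone, 1982; Györfi et al., 2002). Using either this estimator or Algorithm 1, whichever has the better rate, gives the upper bound.

For the lower bound, repeat §A.1.2 with
$$
1/h=\big\lceil\max\{n^{1/(2k\beta+d_2)},\,m^{1/(2\beta+d_2)}\}\big\rceil.
$$
In that construction $Y\mid X_2,Z\sim\mathcal N(b(X_2)Z,1)$. Flipping one sign therefore changes the law of the labelled sample by Kullback–Leibler divergence $\lesssim mh^{d_2}\Delta^2\le c_*^2$. By Pinsker's inequality, the total variation distance for the two samples together remains at most $1/2$ when $c_*$ is small. Assouad's lemma gives $\mathcal R_{n,m}\gtrsim h^\beta$, which is the stated minimum. ∎
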